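# The storage value of coding for co-operating end-nodes with upload/download limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-node caches with capped broadband connections can lower the cost of content delivery by serving each other's requests. We ask how much they gain by storing coded mixtures of objects instead of copies. We consider one epoch with known demands and independent, divisible objects. Requests are served separately, and filling the caches is not charged. Mixing can reduce a positive cost to zero, so we measure its value by the storage that an uncoded scheme needs in order to match the upload and download of every node.

If each cache requests its objects equally often, coding gains nothing. For arbitrary demands, twice the storage matches every code, linear or not. If the caches that upload have no requests of their own, the worst-case factor is exactly $e/(e-1)\approx1.582$. In each case a linear program finds an uncoded scheme that costs no more than any code. Finally, if unit-sized objects must be stored whole and bandwidth may grow by a constant factor, the threshold for the storage factor is exactly 2.

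## I. Introduction

Video and software downloads are expensive to serve from a central site. Much of this traffic can be moved to disks at the edge of the network, in set-top boxes, home gateways and Wi-Fi hot-spots. These devices often have a *tiered* broadband plan, under which traffic is free up to a limit and charged by the byte beyond it. Jaiswal, Majumder, Naidu and Shrivastava [1] modelled such a system. A coordinator predicts the demands, fills the caches, and directs each miss to another cache or to the server. A request served locally uses no bandwidth.

The caches in [1] hold copies of objects, and one might expect that nothing else is useful. The familiar gains of coded caching come from uncertain demands or broadcast links, whereas here the demands are known and every transfer is unicast.

Consider, however, two unit-sized objects $W_1,W_2$ and three caches of size 1. The first cache requests $W_1$ twice and $W_2$ once, and the second does the opposite. Both have download limit 1 and upload limit 0. The third has no requests and upload limit 2. Every byte from the server is charged. If the caches store $W_1$, $W_2$ and $W_1\oplus W_2$, all requests are served free of cost. Without mixing, the download limits force the first two caches to store $W_1$ and $W_2$, and the third has no room to supply both.

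The ratio of the two costs is therefore infinite. Since storage is usually cheaper than bandwidth, we ask instead how much larger the caches must be before an operator can ignore coding altogether.

### A. Contributions

Say that one scheme *matches* another if no node uploads or downloads more in it. A matching scheme is at least as cheap under every tiered plan. In the model of Section III we prove the following. The first three results allow objects of any sizes, which may be cut into pieces.

- If each cache requests its objects equally often, every code is matched by an uncoded scheme with the same storage (Theorem V.2). Different caches may request different objects. This covers the home-user (SANS) scenario of [1].
- For arbitrary demands, every code is matched by an uncoded scheme with twice the storage at each cache (Theorem VI.2).
- Suppose each cache is either a *helper*, which has no requests, or a *user*, which does not upload. Enlarging the helpers by a factor $\gamma_h>1$ and the users by a factor $\gamma_u$ suffices in all such networks if and only if
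$$\gamma_u\ \ge\ \gamma_h\ln\frac{\gamma_h}{\gamma_h-1}$$
(Theorems VI.3 and VII.1). The best common factor is $e/(e-1)$.
- For unit-sized objects stored whole, a storage factor of $2+\varepsilon$, four extra slots and a bandwidth factor of $O(1/\varepsilon^2)$, rounded up, suffice against every code. No storage factor below 2 does (Theorem VIII.1).

For divisible objects and caches that both request and upload, we do not determine the exact factor. It lies between $e/(e-1)$ and 2.

## II. RoadMap

Section III defines coded schemes and states the problem, and Section IV discusses earlier work. Section V sets up the linear program and solves the case of flat demands. Section VI treats general demands, and Section VII gives the lower bound. Section VIII turns to whole objects, and Section IX lists open questions.

## III. System Model and Problem Formulation

The system has a content server, node $0$, and caches $1,\dots,n$. The objects $W_k$, $k\in O=\{1,\dots,m\}$, are independent uniformly random bit strings, and the server holds all of them. Sizes and entropies are measured in the same unit. Objects are large, so we treat the lengths of their pieces as real numbers.

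### A. Problem Formulation

| Symbol | Meaning |
|---|---|
| $o_k$ | size of object $k$ |
| $r_{jk}$ | number of requests for object $k$ at cache $j$ |
| $s_i,\ Z_i$ | storage capacity and contents of cache $i$ |
| $U_i,\ D_i$ | total upload and download of node $i$ |
| $u_i,\ d_i$ | upload and download limits |
| $\alpha_i,\ \beta_i$ | prices per unit beyond these limits |

We write $[\ell]=\{1,\dots,\ell\}$, $x^+=\max\{x,0\}$, $W_A=(W_k)_{k\in A}$, $Z_S=(Z_i)_{i\in S}$, and $t(A)=\sum_{k\in A}t_k$ for a vector $t$.

A **scheme** stores at each cache $i$ a string $Z_i$ of length at most $s_i$, which may be any function of the objects. It serves each request by a finite sequence of point-to-point messages, whose senders, receivers and lengths are fixed in advance. A message may be any function of its sender's contents and of what that sender has received during this request. At the end, the requesting cache must know the object. Thus relaying and recoding are allowed. Nothing other than $Z_i$ is kept between requests, since that would take storage.

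The cost of a scheme is
$$\sum_i\big(\alpha_i(U_i-u_i)^++\beta_i(D_i-d_i)^+\big).$$
This is the serving cost of [1, Sec. V], which excludes the initial placement.

A scheme is **unmixed** if $Z_i=(Z_{i1},\dots,Z_{im})$, where $Z_{ik}$ depends only on $W_k$. This permits erasure coding within an object. A scheme is **plain** if it uses no coding and has the following form. Each object is cut into segments, and each segment has one *sender*, which stores it. Caches may also store parts of other segments for their own use. A requesting cache fetches what it lacks directly from the senders. Our upper bounds produce plain schemes, while the lower bound of Section VII applies to all unmixed schemes.

**Storage Equivalence Problem:** Find the least $\gamma$ such that every scheme with storage $(s_i)$ is matched by a plain scheme with storage $(\gamma s_i)$.

Demands are **flat** if each cache $j$ has a number $r_j$ with $r_{jk}\in\{0,r_j\}$ for all $k$. A network is **separated** if each cache is a helper or a user.

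### B. Solution Approach

The only property of the delivery protocol that we use is a cut bound.

**Lemma III.1.** *In any scheme, for every set $S$ of caches,*
$$\sum_{j,k}r_{jk}H(W_k\mid Z_j,Z_S)\le\sum_{i\notin S}U_i,$$
*where the right side includes the server. Also $\sum_k r_{jk}H(W_k\mid Z_j)\le D_j$ for every cache $j$.*

*Proof.* Fix a request for $k$ at $j$, and let $X$ consist of the messages sent during it by nodes outside $S\cup\{j\}$. By induction on time, every other message is a function of $(Z_j,Z_S,X)$, and hence so is $W_k$. Thus $H(W_k\mid Z_j,Z_S)$ is at most the length of $X$. Summing over requests gives the first claim. For the second, let $X$ be the messages received by $j$. ∎

We first show that it suffices to meet these bounds along one nested family of sets $S$ at a time. For such a family, we then compute segment lengths from the entropies of the given code.

## IV. Related Work

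Jaiswal et al. [1] compare their algorithm with the best placement of whole copies. They state a cost factor of 8, with storage $5s_i+2$ and a constant-factor blow-up in upload. Earlier work on data placement in networks [2], [3] and on parallel disks [4] also takes copies as the benchmark. FemtoCaching [5] allows erasure coding within each file, which turns placement into a linear program. These results do not bound what coding across objects can achieve, and we know of no earlier such bound for the model of [1].

Coding is known to be useless in some neighbouring settings. For a single cache and independent objects, storing the most popular ones is optimal [6, Prop. 1]. In peer-to-peer networks with uplink limits, routing is optimal for one multicast session [7], and for several sessions whose receiver sets are pairwise identical or disjoint [8]. Those two models have no storage limits. Theorem V.2 is a result of this kind for many caches with limited storage and arbitrarily overlapping request sets.

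In other settings coding helps. Our opening example is the basic example of index coding [9], with the helper's disk in place of the broadcast channel. Coded caching [10] obtains large gains on a broadcast link. Acharya, Kumar and Cadambe [11] study geo-distributed storage, where sums of files can lower latency, and characterize when an uncoded scheme meets their latency bounds.

We borrow several tools. Section V uses Edmonds' polymatroid theory [12]. The segment lengths in Section VI are weighted averages of marginal contributions, as in Owen's formula for the Shapley value [13], and identity (6) is the one behind the area theorem for erasure codes [14]. Lemma VI.1 is an entropy analogue of the sampling lemma of Karger, Klein and Tarjan [15], with a different conditioning for each object. The lower bound uses products of parity-check codes [16].

## V. Solution for Flat Demands

The first two subsections apply to all demands and are used again in Section VI.

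### A. LP Formulation

Let $z_{hk}$ be the length of the segment of object $k$ whose sender is node $h$, and let $v_{jhk}$ be the amount of it stored at cache $j$. The plain schemes with storage $(s'_j)$ are the solutions of
$$\sum_{h=0}^n z_{hk}=o_k,\qquad 0\le v_{jhk}\le z_{hk},\qquad v_{jjk}=z_{jk},\qquad \sum_{h,k}v_{jhk}\le s'_j. \tag{P}$$
Their uploads and downloads are
$$U'_h=\sum_{j,k}r_{jk}(z_{hk}-v_{jhk}),\qquad D'_j=\sum_{h,k}r_{jk}(z_{hk}-v_{jhk}).$$
Minimizing the tiered cost over (P) is a linear program with $O(n^2m)$ variables. The entropies below appear only in the analysis, so the coordinator never needs to know a code.

### B. Reduction to Chains

Fix a scheme. A **chain** is a sequence of distinct caches with $U_i>0$, possibly empty. Given a chain, renumber the caches so that it is $1,\dots,L$, and put $V_\ell=Z_{[\ell]}$, with $V_0$ constant.

A plain scheme **follows** the chain if its only senders are $1,\dots,L$ and the server, and if, for every cache $j$ and every $0\le\ell\le L$,
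$$\text{traffic fetched by $j$ from nodes outside }[\ell]\ \le\ \sum_k r_{jk}H(W_k\mid Z_j,V_\ell). \tag{1}$$

**Lemma V.1.** *If every chain is followed by some plain scheme with storage $(s'_j)$, then the given scheme is matched by a plain scheme with storage $(s'_j)$.*

*Proof.* Let $N$ consist of the server and the caches with $U_i>0$. Consider the solutions of (P) that have all senders in $N$ and satisfy $D'_j\le D_j$ for all $j$. Their upload vectors form a polytope $Q\subseteq\mathbb R^N$. By (1) with $\ell=0$ and Lemma III.1, each plain scheme in the hypothesis gives a point of $Q$.

Suppose no point of $Q$ is coordinatewise at most $U$. Separating $Q$ from $\{x:x\le U\}$ gives $\lambda\ge0$ with $\lambda\cdot x>\lambda\cdot U$ for all $x\in Q$. Take as the chain the caches of $N$ with $\lambda_i<\lambda_0$, in nondecreasing order of $\lambda_i$. Put $\mu_0=0$, $\mu_\ell=\lambda_\ell$ for $\ell\in[L]$, and $\mu_{L+1}=\lambda_0$. Every vector $x$ satisfies
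$$\sum_i\min\{\lambda_i,\lambda_0\}\,x_i=\sum_{\ell=0}^L(\mu_{\ell+1}-\mu_\ell)\sum_{i\notin[\ell]}x_i .$$
Let $U'\in Q$ come from a plain scheme that follows this chain. Summing (1) over $j$ and applying Lemma III.1 gives $\sum_{i\notin[\ell]}U'_i\le\sum_{i\notin[\ell]}U_i$ for each $\ell$. Since $U'$ vanishes at caches outside the chain,
$$\lambda\cdot U'=\sum_i\min\{\lambda_i,\lambda_0\}U'_i\le\sum_i\min\{\lambda_i,\lambda_0\}U_i\le\lambda\cdot U,$$
a contradiction. ∎

To follow a chain, we will choose vectors $0=t^0\le t^1\le\dots\le t^L\le o$ indexed by the objects. View object $k$ as the interval $[0,o_k]$. Cache $\ell$ is the sender of $[t_k^{\ell-1},t_k^\ell]$, and the server is the sender of $[t_k^L,o_k]$. The part of the object sent by nodes outside $[\ell]$ is then $[t_k^\ell,o_k]$.

### C. Choosing the Segments

We need the following facts from [12]. Let $f$ be a nondecreasing submodular function on the subsets of $O$, with $f(\emptyset)=0$. Let $P(f)=\{x\ge0: x(X)\le f(X)\text{ for all }X\}$. For any $t\ge0$, the set $\{x\in P(f):x\le t\}$ is a polymatroid with rank function
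$$f'(X)=\min_{Y\subseteq X}\{f(Y)+t(X\setminus Y)\}.$$
For any given $X$, the greedy algorithm finds a point $x$ of this polymatroid with $x(X)=f'(X)$ and $x(O)=f'(O)$.

**Theorem V.2.** *If demands are flat, every scheme is matched by a plain scheme with the same storage. Hence the linear program over (P), with $s'=s$, computes the minimum cost over all schemes.*

*Proof.* Fix a chain, and let $A_j$ be the set of objects requested at $j$. Define
$$f_\ell(X)=H(V_\ell\mid W_{O\setminus X})=H(V_\ell,W_{O\setminus X})-o(O\setminus X).$$
This function is nondecreasing and submodular, and $f_\ell(\emptyset)=0$. Call $t$ an *$\ell$-base* if $t\in P(f_\ell)$ and $t(O)=H(V_\ell)$. An $\ell$-base has $t_k\le f_\ell(\{k\})\le o_k$. It also has $t(A)\ge H(V_\ell)-H(V_\ell\mid W_A)$ for every $A$, that is,
$$o(A)-t(A)\le H(W_A\mid V_\ell). \tag{2}$$

We choose the bases backwards, starting from any $L$-base $t^L$. Given a $j$-base $t^j$, let $f'$ be the rank function of $\{x\in P(f_{j-1}):x\le t^j\}$. For $Y\subseteq X$,
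$$f_{j-1}(Y)=f_j(Y)-H(Z_j\mid V_{j-1},W_{O\setminus Y})\ge t^j(Y)-H(Z_j\mid V_{j-1},W_{O\setminus X}).$$
Therefore $f'(X)\ge t^j(X)-H(Z_j\mid V_{j-1},W_{O\setminus X})$, and in particular $f'(O)\ge H(V_{j-1})$. The greedy point for $X=O\setminus A_j$ is thus a $(j-1)$-base $t^{j-1}\le t^j$ with
$$(t^j-t^{j-1})(O\setminus A_j)\le g_j:=H(Z_j\mid V_{j-1},W_{A_j}). \tag{3}$$
The process ends with $t^0=0$. For caches outside the chain put $g_j=0$.

A cache $j$ in the chain stores its own segments, of total length $H(Z_j\mid V_{j-1})\le s_j$. Every cache $j$ then fills its remaining space with data of the objects in $A_j$. It takes the server's segments first, then those of $L$, of $L-1$, and so on.

Fix $j$ and $\ell$, and write $A=A_j$. Let $\xi$ be the amount of data in the intervals $[t_k^\ell,o_k]$, $k\in A$, that $j$ does not store. We claim that $\xi\le H(W_A\mid Z_j,V_\ell)$.

If $j\le\ell$, this follows from (2). Suppose $j>\ell$ and $\xi>0$. Then cache $j$ is full, and by (3) and the filling order, at least $s_j-g_j$ of its contents lies in these intervals. Since $s_j\ge H(Z_j\mid V_\ell)$ and $g_j\le H(Z_j\mid V_\ell,W_A)$, inequality (2) gives
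$$\xi\le H(W_A\mid V_\ell)-H(Z_j\mid V_\ell)+H(Z_j\mid V_\ell,W_A)=H(W_A\mid Z_j,V_\ell).$$

The left side of (1) is $r_j\xi$, so (1) follows from subadditivity of entropy. Lemma V.1 completes the proof. ∎

## VI. Solution for General Demands

With unequal demands, a cache may want one object locally, a second from the first few caches of the chain, and a third from a longer prefix. A code can use the same stored bits for all three purposes. We must bound this reuse independently of the length of the chain.

### A. A Sampling Inequality

Fix a chain. Let $R\subseteq O$ contain each object independently with probability $p$, and define
$$\psi_k^\ell(p)=\mathbb E_R\, I(W_k;V_\ell\mid W_{R\setminus\{k\}}).$$
This measures what the first $\ell$ caches reveal about object $k$ to someone who knows a random $p$-fraction of the other objects.

The objects are independent, so for $k\notin A$ and any random variable $Y$,
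$$I(W_k;Y\mid W_A)=I(W_k;Y,W_A),\quad\text{which is nondecreasing in }A. \tag{4}$$
Hence $I(W_k;V_\ell)\le\psi_k^\ell(p)\le o_k$. Also $\psi_k^0(p)=0$, and $\psi_k^\ell(p)$ is nondecreasing in $\ell$.

For a cache $j$, let $L_j=\min\{j-1,L\}$ and
$$F_j(p)=\mathbb E_R\,H(Z_j\mid V_{L_j},W_R).$$
This polynomial is nonincreasing on $[0,1]$, with $F_j(0)\le s_j$ and $F_j(1)=0$.

**Lemma VI.1.** *For every cache $j$, every $p\in[0,1]$ and all $\ell_1,\dots,\ell_m\in\{0,\dots,L_j\}$,*
$$p\sum_k\Big(I(W_k;Z_j,V_{\ell_k})-\psi_k^{\ell_k}(p)\Big)\le s_j-F_j(p).$$

*Proof.* Number the objects so that $\ell_1\le\dots\le\ell_m$. Put $R_k=R\cap[k-1]$ and
$$\Delta_k=I(W_k;Z_j\mid V_{\ell_k},W_{R_k})=H(Z_j\mid V_{\ell_k},W_{R_k})-H(Z_j\mid V_{\ell_k},W_{R_k},W_k).$$
By (4) and the chain rule,
$$I(W_k;Z_j,V_{\ell_k})\le I(W_k;V_{\ell_k}\mid W_{R_k})+\Delta_k\le I(W_k;V_{\ell_k}\mid W_{R\setminus\{k\}})+\Delta_k.$$
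So the $k$-th term of the sum in the lemma is at most $\mathbb E\Delta_k$.

Now fix $R$ and go through its elements in increasing order. The conditioning in the entropies defining $\Delta_k$ only grows, and it is always part of $(V_{L_j},W_R)$. Therefore
$$\sum_{k\in R}\Delta_k\le H(Z_j)-H(Z_j\mid V_{L_j},W_R).$$
The number $\Delta_k$ depends only on $R_k$, so it is independent of the event $k\in R$. Taking expectations gives $p\sum_k\mathbb E\Delta_k\le s_j-F_j(p)$. ∎

### B. The Placement

Let $w$ be a probability density on $[0,1]$, to be chosen later.

**(Step 1)** Define the segments by
$$t_k^\ell=\int_0^1 w(p)\,\psi_k^\ell(p)\,dp.$$
Then $0=t^0\le\dots\le t^L\le o$ and $t_k^\ell\ge I(W_k;V_\ell)$.

**(Step 2)** Every cache $j$ that has requests also stores the suffix of each object $k$ of length
$$\sigma_{jk}=\max_{0\le\ell\le L_j}\big(I(W_k;Z_j,V_\ell)-t_k^\ell\big). \tag{5}$$
This length is at most $o_k$, and the term $\ell=0$ shows that it is nonnegative.

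We check that this scheme follows the chain. On a request for $k$, cache $j$ fetches at most $(o_k-t_k^\ell-\sigma_{jk})^+$ from nodes outside $[\ell]$. If $\ell\le L_j$, this is at most $H(W_k\mid Z_j,V_\ell)$ by (5). Otherwise $j\le\ell$, and it is at most $o_k-t_k^\ell\le H(W_k\mid V_\ell)=H(W_k\mid Z_j,V_\ell)$. This proves (1).

It remains to bound the storage. Every set function $\phi$ satisfies
$$\frac{d}{dp}\mathbb E\,\phi(R)=\sum_k\mathbb E\big[\phi(R\cup\{k\})-\phi(R\setminus\{k\})\big].$$
For $j$ in the chain, this gives
$$-F_j'(p)=\sum_k\mathbb E\,I(W_k;Z_j\mid V_{j-1},W_{R\setminus\{k\}})=\sum_k\big(\psi_k^j(p)-\psi_k^{j-1}(p)\big). \tag{6}$$
A cache outside the chain has no segments. So for every cache $j$,
$$\text{storage used in Step 1}\ \le\ -\int_0^1 w(p)F_j'(p)\,dp. \tag{7}$$
Next, let $\ell_k$ attain the maximum in (5). Multiplying the inequality of Lemma VI.1 by $w(p)/p$ and integrating gives
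$$\text{storage used in Step 2}\ \le\ \int_0^1\frac{w(p)}{p}\big(s_j-F_j(p)\big)\,dp. \tag{8}$$

### C. Choosing the Density

**Theorem VI.2.** *For arbitrary demands, every scheme with storage $(s_i)$ is matched by a plain scheme with storage $(2s_i)$.*

*Proof.* Take $w(p)=2p$. Since $F_j(1)=0$, integration by parts turns the right side of (7) into $2\int_0^1F_j$. The right side of (8) is $2s_j-2\int_0^1F_j$. Their sum is $2s_j$, and Lemma V.1 applies. ∎

**Theorem VI.3.** *Let $\gamma_h>1$ and $\gamma_u=\gamma_h\ln\frac{\gamma_h}{\gamma_h-1}$. In a separated network, every scheme with storage $(s_i)$ is matched by a plain scheme with storage $\gamma_hs_i$ at helpers and $\gamma_us_i$ at users. In particular, one may take $\gamma_h=\gamma_u=e/(e-1)$.*

*Proof.* Put $p_0=1-1/\gamma_h$, and let $w=\gamma_h$ on $[p_0,1]$ and $w=0$ elsewhere. A helper takes part only in Step 1, and by (7) it stores at most $\gamma_hF_j(p_0)\le\gamma_hs_j$. A user belongs to no chain, so it takes part only in Step 2. By (8) it stores at most $\gamma_hs_j\ln(1/p_0)=\gamma_us_j$. Lemma V.1 applies. ∎

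With the storage of either theorem, the optimum of the linear program over (P) is thus at most the cost of every code with the original storage.

If the users of a separated network have no storage, as in the parallel-disk model [4], then their suffixes (5) are empty, and $w\equiv1$ gives the factor 1. So in separated networks a gain from coding needs both local storage and unequal demands.

## VII. A Matching Lower Bound

We now show that Theorem VI.3 cannot be improved, even with erasure coding within objects and any constant factor of extra bandwidth.

**Theorem VII.1.** *Let $B,\gamma_h,\gamma_u\ge1$, and suppose that $\gamma_h=1$ or $\gamma_u<\gamma_h\ln\frac{\gamma_h}{\gamma_h-1}$. There is a separated network with unit-sized objects, and a scheme using only XOR with storage $(s_i)$ and uploads $(U_i)$, with the following property. No unmixed scheme with storage $\gamma_hs_i$ at helpers and $\gamma_us_i$ at users uploads at most $BU_i$ at every node $i$.*

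*Proof.* Take integers $b\ge2$, $L\ge1$ and $M\ge1$, and put $q=1-1/b$ and $m=b^L$.

**The network.** There is an object $W_x$ for each $x\in[b]^L$ and a user for each $c\in[b]^L$. The helpers are $1,\dots,L$. The *level* of a pair $(c,x)$ is the largest $i$ with $x_i=c_i$, or 0 if there is none. If the level is $\ell$, user $c$ requests $W_x$ exactly $M^{L-\ell}$ times. For fixed $x$, the fraction of users at level $\ell$ is
$$\pi_0=q^L,\qquad \pi_\ell=q^{L-\ell}/b\quad(\ell\ge1).$$
By symmetry, the same holds for the objects when $c$ is fixed.

**The code.** Each user stores its $mq^L$ objects of level 0. A *line in direction $i$* is a set of $b$ points that differ only in coordinate $i$, and its *parity* is the XOR of its objects. Helper $i$ stores the parities of the lines in direction $i$ whose first $i-1$ coordinates all differ from $b$. There are $mq^{i-1}/b$ such lines, so helpers $1,\dots,\ell$ have total storage $m(1-q^\ell)$.

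The parity of *every* line in direction $i$ is an XOR of items held by helpers $1,\dots,i$. To see this, use induction on $i$, and then on the number of the line's first $i-1$ coordinates that equal $b$. If there are none, the parity is stored. Otherwise let coordinate $i'<i$ equal $b$, and consider the plane through the line in directions $i'$ and $i$. The parity of this plane is available from its lines in direction $i'$. Its other $b-1$ lines in direction $i$ have fewer coordinates equal to $b$, so their parities are available too. The XOR of all these is the required parity.

If $(c,x)$ has level $\ell\ge1$, all other points on the line through $x$ in direction $\ell$ have smaller level for $c$. By induction, $W_x$ is an XOR of items held by $c$ and by helpers $1,\dots,\ell$. To serve the request, each of these helpers sends the XOR of its own terms, which has size 1. The server and the users send nothing. Thus helpers after $\ell$ serve only requests of level above $\ell$, and
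$$\sum_{i\notin[\ell]}U_i\le Lm^2M^{L-\ell-1}\qquad(0\le\ell\le L). \tag{9}$$

**Unmixed schemes.** Suppose that an unmixed scheme as in the statement exists. Let $y_{ix}$ be the entropy of what cache $i$ stores about $W_x$. By independence, $\sum_xy_{ix}$ is at most the storage of $i$. For a pair $(c,x)$ of level $\ell$, the entropy of $W_x$ given the contents of $c$ and of helpers $1,\dots,\ell$ is at least $1-y_{cx}-\sum_{i\le\ell}y_{ix}$. Apply Lemma III.1 with $S=[\ell]$, keep only the term of this pair, and use (9). This gives
$$y_{cx}\ge1-\sum_{i\le\ell}y_{ix}-\eta,\qquad\text{where }\eta=BLm^2/M.$$
Averaging over all pairs $(c,x)$,
$$\gamma_uq^L\ge\sum_{\ell=0}^L\pi_\ell\big(1-\gamma_h(1-q^\ell)\big)-\eta.$$
Since $\sum_\ell\pi_\ell=1$ and $\sum_\ell\pi_\ell q^\ell=q^L(1+L/b)$, we obtain
$$\gamma_u\ge\gamma_h(1+L/b)-(\gamma_h-1)q^{-L}-\eta q^{-L}. \tag{10}$$

For fixed $b$ and $L$, the last term tends to 0 as $M$ grows. If $\gamma_h=1$, then (10) fails for $b=2$, $L>2\gamma_u$ and large $M$. If $\gamma_h>1$, put $\kappa=\ln\frac{\gamma_h}{\gamma_h-1}$ and $L=\lceil\kappa b\rceil$. As $b\to\infty$, the first two terms on the right tend to
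$$\gamma_h(1+\kappa)-(\gamma_h-1)e^\kappa=\gamma_h\kappa>\gamma_u.$$
So (10) fails when first $b$ and then $M$ are chosen large. ∎

With limits $u_i=U_i$ and $d_i=D_i$ and positive prices, the code costs nothing, while every such unmixed scheme has positive cost. For $\gamma_h=\gamma_u=\gamma$, the theorem applies whenever $1\le\gamma<e/(e-1)$.

## VIII. Placing Whole Objects

The placements in [1] store objects whole and serve each request from one node. If we allow a constant-factor blow-up in bandwidth, as [1] does, we can locate the storage threshold for such placements in general networks. The proof is in the Appendix.

**Theorem VIII.1.** *Let all objects have size 1.*

*(a) Let $0<\varepsilon\le1/6$. For every scheme with storage $(s_i)$, uploads $(U_i)$ and downloads $(D_i)$, there is a whole-object placement and routing with storage at most $(2+7\varepsilon)s_i+4$, uploads at most $\lceil4U_i/\varepsilon^2\rceil$ and downloads at most $D_i/\varepsilon$.*

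*(b) For every $\gamma<2$ and every constant $C$, there is a network and a scheme such that every whole-object placement with storage $\gamma s_i+C$ must upload from a node with $U_i=0$.*

The scheme in (b) only cuts objects in half. Competing against arbitrary codes therefore has the same threshold as competing against plain schemes.

## IX. Conclusions

In the single-epoch model of co-operating caches with upload and download limits, coding across objects can reduce the serving cost by an unbounded factor, but a small amount of storage replaces it. For divisible objects, the storage factor is 1 for flat demands, exactly $e/(e-1)$ for separated networks, and at most 2 in general.

Three questions remain open. The first is the exact factor when caches both request and upload. The second is the factor for moderately skewed demands, since our lower bound uses request counts of very different magnitudes. The third is the value of coding over several epochs, when refilling the caches also counts against the limits.

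## References

[1] S. Jaiswal, A. Majumder, K. V. M. Naidu and N. Shrivastava, "Bulk content delivery using co-operating end-nodes with upload/download limits," arXiv:1209.1887, 2012.

[2] I. Baev, R. Rajaraman and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, 2008.

[3] S. Guha and K. Munagala, "Improved algorithms for the data placement problem," *SODA*, 2002.

[4] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella and A. Zhu, "Approximation algorithms for data placement on parallel disks," *SODA*, 2000.

[5] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," arXiv:1109.4179.

[6] C.-Y. Wang, S. H. Lim and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553.

[7] D. M. Chiu, R. W. Yeung, J. Huang and B. Fan, "Can network coding help in P2P networks?" *NetCod*, 2006.

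[8] S. Sengupta, M. Chen, P. A. Chou and J. Li, "On optimality of routing for multi-source multicast communication scenarios with node uplink constraints," *ISIT*, 2008.

[9] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *INFOCOM*, 1998.

[10] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," arXiv:1209.5807.

[11] S. Acharya, P. V. Kumar and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," arXiv:2405.06641.

[12] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[13] G. Owen, "Multilinear extensions of games," *Management Science*, 1972.

[14] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

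[15] D. R. Karger, P. N. Klein and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, 1995.

[16] P. Elias, "Error-free coding," *IRE Trans. Inf. Theory*, 1954.

## Appendix: Proof of Theorem VIII.1

### A. Part (a)

We use a variant of the upload-to-storage ratio of [1]. Put $\tau_i=U_i/(s_i+1)$ and number the caches so that $\tau_1\ge\dots\ge\tau_n$. In this proof the server is node $n+1$, and $V_\ell=Z_{[\ell]}$ for $0\le\ell\le n$. Call object $k$ *$\ell$-decodable at $j$* if $H(W_k\mid Z_j,V_\ell)\le\varepsilon$. This property persists as $\ell$ grows.

**(Step 1) Choosing sets of objects.** As in the principal partition of a submodular function, we minimize a penalized rank,
$$\Psi_\ell(T)=H(V_\ell\mid W_T)+|T|/2.$$
Let $T_0=\emptyset$. For $j=1,\dots,n$, let $S_j$ be the set of objects $k$ such that, for some $\ell<j$, $k$ is $\ell$-decodable at $j$ and $k\notin T_\ell$. Then let $T_j$ minimize $\Psi_j$ among the supersets of $T_{j-1}\cup S_j$.

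Write $Y_\ell=(V_\ell,W_{T_\ell})$. For $K$ disjoint from $T_\ell$, the inequality $\Psi_\ell(T_\ell)\le\Psi_\ell(T_\ell\cup K)$ says that $I(W_K;V_\ell\mid W_{T_\ell})\le|K|/2$. Equivalently,
$$H(W_K\mid Y_\ell)\ge|K|/2. \tag{11}$$

Fix $j$. Split $S_j$ into $K_0,\dots,K_{j-1}$, putting $k$ in $K_\ell$ for the largest $\ell<j$ with $k\notin T_\ell$. The objects of $K_\ell$ are $\ell$-decodable at $j$, so (11) gives
$$H(Z_j\mid Y_\ell)-H(Z_j\mid Y_\ell,W_{K_\ell})=I(W_{K_\ell};Z_j\mid Y_\ell)\ge(\tfrac12-\varepsilon)|K_\ell|.$$
For $\ell<j-1$, the variable $Y_{\ell+1}$ includes $Y_\ell$ and $W_{K_\ell}$. Put $N_j=K_{j-1}=S_j\setminus T_{j-1}$ and $g_j=H(Z_j\mid Y_{j-1},W_{N_j})$. Summing over $\ell$ gives
$$(\tfrac12-\varepsilon)|S_j|+g_j\le s_j. \tag{12}$$
Moreover,
$$\Psi_j(T_j)\le\Psi_j(T_{j-1}\cup N_j)\le\Psi_{j-1}(T_{j-1})+g_j+|N_j|/2.$$
Since $\Psi_0(T_0)=0$ and $|T_\ell|\le2\Psi_\ell(T_\ell)$, it follows that
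$$|T_\ell|\le\sum_{j\le\ell}\big(2g_j+|N_j|\big). \tag{13}$$

**(Step 2) Placing them.** Cache $j$ stores $S_j$. List the objects of $T_n\setminus\bigcup_jN_j$ in the order in which they enter the sets $T_\ell$. Give the first $\lceil2g_1\rceil$ of them to cache 1, the next $\lceil2g_2\rceil$ to cache 2, and so on. Since $N_j\subseteq T_j\setminus T_{j-1}$, inequality (13) shows that all of $T_\ell$ is stored within $[\ell]$. By (12), cache $j$ now holds at most
$$\frac{2s_j}{1-2\varepsilon}+1\le(2+6\varepsilon)s_j+1\le3(s_j+1)$$
objects.

If $k$ is $\ell$-decodable at $j$, then it is stored at $j$ or within $[\ell]$. This is clear when $k\in T_\ell$. Otherwise (11) with $K=\{k\}$ rules out $j\le\ell$, and so $k\in S_j$. Taking $\ell=0$ and using Lemma III.1, cache $j$ misses at most $D_j/\varepsilon$ requests.

**(Step 3) Routing the misses.** Let $h(k)\le n+1$ be the first node that stores $k$ after Step 2, and let $\rho_k$ be the number of requests for $k$ that miss locally. If $h(k)>\ell$, then $k$ is not $\ell$-decodable at any cache where it misses. By Lemma III.1,
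$$\sum_{k:\,h(k)>\ell}\rho_k\le\sum_{i>\ell}U_i/\varepsilon\qquad(0\le\ell\le n). \tag{14}$$

Call $k$ *light* if $h(k)\le n$ and $\rho_k\le\tau_{h(k)}/\varepsilon^2$. Serve each light object from $h(k)$. This loads cache $i$ by at most $3(s_i+1)\tau_i/\varepsilon^2=3U_i/\varepsilon^2$.

Take the other objects in order of decreasing $h(k)$. Assign their misses to nodes $n+1,n,\dots,1$ in turn, giving node $i$ up to $U_i/\varepsilon$ and splitting an object's demand when a node fills. By (14), all demand for $k$ is assigned to nodes $i\ge h(k)$. Each cache additionally stores the objects assigned to it.

A cache with $U_i=0$ receives nothing. An object assigned to any other cache $i$ has $\rho_k>\tau_{h(k)}/\varepsilon^2\ge\tau_i/\varepsilon^2$, and all but at most two such objects are assigned to $i$ entirely. So cache $i$ receives at most $\varepsilon(s_i+1)+2$ objects, and its total storage is at most $(2+7\varepsilon)s_i+4$.

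We now have a fractional routing of the misses with load at most $4U_i/\varepsilon^2$ at each node. By integrality of bipartite flows, there is an integral routing with loads at most $\lceil4U_i/\varepsilon^2\rceil$. A request routed to its own cache is served locally, which only lowers the loads. ∎

### B. Part (b)

Choose an integer $s$ with $2s>\gamma s+C$, and an even $m$ with $m-\gamma m/2-C\ge2s$. There is one helper, with storage $m/2$. For each set of $2s$ objects there is a user with storage $s$ that requests exactly these objects.

Let the helper store the first half of every object, and let each user store the second halves of the objects it requests. Then only the helper uploads.

In a whole-object placement with storage $\gamma s_i+C$, the helper omits at least $2s$ objects. Some user requests $2s$ omitted objects and cannot store them all. It must fetch one from the server or from another user. ∎
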